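# Hypothesis testing with unrestricted hypotheses: two players versus three

Claude

*Autonomous unpublished manuscript*

**Abstract**

Foster and Young (2003) showed that players who test and revise stationary, finite-memory hypotheses about one another spend most of the time near equilibrium of a repeated game. We ask how far the class of hypotheses can be enlarged. Our players test at common dates and never exclude the stationary hypotheses. They know the pools from which their opponents draw hypotheses and the form of their smoothed responses, but not their payoffs. With two players no restriction is needed. For arbitrary pools of repeated-game strategies, a likelihood ratio test yields ε-equilibrium and accurate prediction at least 1−ε of the time, with a sample size that does not depend on the complexity of the pools. Any number of logit players reach ε-equilibrium if their hypotheses have bounded memory, however they depend on the date. With three players the memory bound cannot be removed: an example defeats every test that has approximately the same level for all hypotheses, is approximately unbiased, and has power against stationary alternatives. Finally, if such tests are fixed before the pools, two myopic logit players can be led to any strict correlated equilibrium that is not a point mass.

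*JEL classification:* C72; C73; C12

*Keywords:* Repeated game; Hypothesis test; Nash equilibrium; Prediction; Correlated equilibrium

## 1. Statement of the problem

A hypothesis tester holds a theory of his opponents, responds to it almost optimally, and replaces it when the data reject it. Foster and Young (2003) proved that such players learn equilibrium without knowing each other's payoffs. The remarkable feature of their theorem is that it hardly matters how new theories are chosen. It does matter what a theory may say: it must make behavior a stationary function of the last $m$ periods. What happens when the players can imagine anything at all?

The original argument needs a test that detects every substantially false hypothesis, and for unrestricted hypotheses there is none. Take the hypothesis that the opponent tosses a fair coin. The data it generates are an average of the data generated by deterministic sequences. Hence, for any test, some deterministic sequence provokes rejection no more often than the coin does.

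Three branches of the literature bear on the question. The first develops hypothesis testing, mainly to select among equilibria (Jindani, 2022; Yang and Wu, 2025; Wang and Wu, 2026). It continues to rely on tests that detect false hypotheses.

The second concerns Bayesian learning. Kalai and Lehrer (1993) assume that actual play is absolutely continuous with respect to beliefs. Nachbar (1997, 2005) shows that in many games beliefs cannot learn a rich set of strategies that also contains the best replies to those beliefs. The result closest to ours is due to Noguchi (2015). He constructs priors that lead smooth, nearly optimal players to ε-equilibrium and that can also accommodate any given *learnable* set of strategies. Norman (2022) weakens the requirement to learnability of optimal play. Without learnability one can obtain convergence of beliefs (Jordan, 1991; Nyarko, 1998), but this need not give good prediction of the realized types (Foster and Young, 2001).

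The third branch uses calibration. Calibrated forecasts lead to correlated equilibrium (Foster and Vohra, 1997). They lead to Nash equilibrium when everyone uses the same deterministic forecast (Kakade and Foster, 2008; Foster and Hart, 2018).

In this paper forecasts are private and come from pools that may be impossible to learn. We show that two testers nevertheless come to predict each other's actual behavior, and that three may not.

## 2. Statement of the main results

Each player draws hypotheses from a *pool*, which is a probability distribution over his opponents' repeated-game strategies. The draw may be adapted to the history, provided its density relative to the pool is bounded. The player is *flexible* if every neighborhood of a stationary hypothesis is drawn with probability bounded away from zero.

One could recover the original theorem by rejecting all complicated hypotheses out of hand. We rule this out. A test is *fair at level* $\alpha$ if, whatever the hypothesis and the earlier history, it rejects with probability at most $2\alpha$ when the hypothesis is correct and at least $\alpha$ in any case. This is the classical notion of an unbiased test, relaxed by a factor of two.

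Our principal result (Theorem 1) is the following.

*Consider two flexible, almost rational players with arbitrary pools. There is a fair test, which uses the opponent's pool and response family but not his payoffs, such that at least $1-\epsilon$ of the time the players' strategies are an $\epsilon$-equilibrium and both predict to within $\epsilon$. Its parameters depend on the pools only through the flexibility and density bounds.*

Theorem 2 gives ε-equilibrium for any number of logit players whose hypotheses have bounded memory but depend arbitrarily on the date. Theorem 3 shows that for three players the memory bound is needed. Theorem 4 shows that some knowledge of the pools is needed even for two. Both counterexamples apply to all fair tests that have power against stationary alternatives.

In exchange for unrestricted hypotheses, we specialize the framework of Foster and Young in two further ways. Tests take place at common dates, and the positive results concern one particular test. That test weighs recent data against an alternative computed from the whole history.

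## 3. A simple example

Two myopic logit players play matching pennies. With probability one half, a new hypothesis is a constant forecast drawn uniformly from $[0,1]$. Otherwise it is an infinite sequence of independent uniform forecasts, one for each date.

Suppose that player 2 holds a hypothesis of the second kind and has a sharp response. At most dates he plays an almost pure action. Yet to anyone who has not seen his draw, his play is exactly a sequence of fair coin tosses. If player 1 forecasts one half, he is badly wrong at most dates, and no test available to him can reveal it.

The error is removed by player 2's own test. Given the public history, his private draw is independent of what player 1 does. Whatever is secret in his forecasts is therefore noise, and it lowers their likelihood. This observation is general: *a hypothesis that survives is nearly a function of the public history, and so is the response to it.* The opponent can test against such behavior.

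## 4. Hypotheses and responses

Let $G$ be an $n$-person game with finite action sets $X_i$ and payoffs $u_i:X=\prod_iX_i\to[0,1]$. Actions are public. The profile played in period $t$ is $\omega^t$, and $h^t=(\omega^1,\dots,\omega^t)$. Player $i$ maximizes the expectation of $(1-\rho_i)\sum_t\rho_i^{t-1}u_i(\omega^t)$. His *type* $(u_i,\rho_i)$ is private and lies in $\Theta=[0,1]^X\times[0,\bar\rho]$, where $\bar\rho<1$. All norms are $\ell_1$ norms.

A *hypothesis* of player $i$ is any tuple $b=(b_j)_{j\ne i}$ of behavior strategies, and $b_j(h)$ is its forecast of $j$ after $h$. Hypotheses form a compact space in the product topology. Two of them are *within* $\gamma$ if all their forecasts are within $\gamma$ at every history.

Fix $m\ge0$. The *context* of a history is its last $m$ profiles, short histories being padded in a fixed way. A hypothesis is

- *constant* if its forecasts do not depend on the history;
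- *stationary* if they depend only on the context;
- *dated* if they depend only on the context and the date.

A *$\sigma$-smoothed response* assigns a completely mixed action $R_i(\theta_i,b)$ continuously to each type and hypothesis. It defines the strategy $A_i(b):h\mapsto R_i(\theta_i,b|h)$, where $b|h$ is the continuation of $b$ after $h$. We require $A_i(b)$ to be within $\sigma$ of optimal against $b$ after every history.

The *logit response* plays $x_i$ with probability proportional to $\exp(Q(x_i)/\kappa)$, where $Q(x_i)$ is the value of playing $x_i$ now and optimally thereafter. It is $\sigma$-smoothed when $\kappa\log|X_i|\le(1-\bar\rho)\sigma$.

For strategies $p,q$ of one player, put
$$D_H(p,q;h)=\sum_{h':\,|h'|<H}\|p(hh')-q(hh')\|.$$
By compactness, responses give every action probability at least some $\mu>0$. By uniform continuity, for each $\zeta>0$ there are $H$ and $C$ such that, for all types, hypotheses and histories,
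$$\|A_i(b)(h)-A_i(b')(h)\|\le\zeta+C\sum_{j\ne i}D_H(b_j,b'_j;h).\tag{1}$$
The response to a constant hypothesis is constant. Brouwer's theorem therefore gives a constant profile $a^*$ with $A_i(a^*_{-i})=a_i^*$ for all $i$.

Time is divided into *blocks* of $s$ periods. Throughout a block, player $i$ holds a hypothesis $b^i$ and plays $a_i=A_i(b^i)$. At the end of the block he tests it. If he rejects, then with probability $\lambda\in(0,1)$ he *switches* to a hypothesis drawn from $f_i(\cdot|h)$, and otherwise he keeps the old one. The first hypothesis is drawn from $f_i(\cdot|\emptyset)$. All these lotteries are private and independent.

The *pool* $F_i$ is a Borel probability measure on $i$'s hypotheses. We make two assumptions, for a constant $K\ge1$ and a positive function $f_*$.

- *Bounded density:* $f_i(\cdot|h)\le KF_i$ for all $h$.
- *Flexibility:* for all $h$, all $\gamma>0$ and all stationary $w$, the hypotheses within $\gamma$ of $w$ have $f_i(\cdot|h)$-probability at least $f_*(\gamma)$.

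The strategies are an *$\epsilon$-equilibrium at time $t$* if, given the history and the hypotheses currently held, no player can gain more than $\epsilon$ in the continuation game by abandoning his learning rule. "At least $1-\epsilon$ of the time" refers to lower density.

## 5. Hypothesis tests

### 5.1. The test

For a strategy $p$ of player $j$ and a set of periods $W$, write
$$p[W]=\prod_{t\in W}p(h^{t-1})(\omega_j^t).$$

Imagine a version of player $j$ who never tests. He starts with a draw from $F_j$. At the start of each later block he replaces his hypothesis by a new draw from $F_j$ with probability one half. In each block he responds as a type drawn afresh, uniformly from $\Theta$. Let $g_j$ be the behavior strategy equivalent to this procedure by Kuhn's theorem. We call it the *benchmark*. It involves no fixed point and need not belong to anyone's pool.

Fix a tolerance $\tau>0$ and let $\alpha=e^{-\tau s}$. At the end of block $W$, player $i$ computes
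$$Z_{ij}=\frac{g_j[W]}{b^i_j[W]},\qquad Z_i=\frac1{n-1}\sum_{j\ne i}Z_{ij},$$
and rejects with probability
$$\min\{1,\ \alpha(1+Z_i)\}.\tag{2}$$
If his hypothesis is correct then $EZ_i\le1$, so the test is fair at level $\alpha$.

Mixtures over switching times are standard in sequential prediction (Herbster and Warmuth, 1998). Rejecting with probability proportional to a likelihood ratio is also a known device (see Ramdas and Manole, 2023).

### 5.2. Long-run averages

Let $r_i$ be the probability that $i$ rejects at the end of the current block, conditional on everything that has happened before the block starts. We write $\mathrm{av}$ for an average over the periods of one block, and $\langle\cdot\rangle$ for the limit superior of averages over periods or blocks. Statements about $\langle\cdot\rangle$ hold almost surely. The symbol $o(1)$ refers to $s\to\infty$, uniformly over types, pools, revision rules and histories.

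We use two standard facts.

**(A)** Suppose the $k$th term of a bounded sequence is determined by stage $k+M$ of a filtration. Replace each term by its conditional expectation at stage $k$. The average of $N$ terms then changes by an amount that tends to zero almost surely and in $L^2$. To see this, split the differences into $M$ martingales.

**(B)** Suppose that at each stage $k$ an event of some kind has conditional probability at least $p_k$ of occurring within $M$ stages. By (A), $\langle p_k\rangle$ is at most $M$ times the upper frequency of such events. We apply this to entries into a set of states, which are as frequent as exits from it.

Errors along the path of play control errors just off it. Let $p,q$ be strategies that change only between blocks. Every continuation of length less than $H$ has probability at least $\mu^{nH}$. Hence, if the next $H$ periods lie in one block, the expected sum of $\|p-q\|$ over them is at least $\mu^{nH}D_H(p,q)$. By (A),
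$$\langle D_H(p,q)\rangle\le H\mu^{-nH}\langle\|p-q\|\rangle+o(1).\tag{3}$$
The same inequality holds for averages over a single block, with conditional probability $1-o(1)$.

### 5.3. Power

Player $j$'s whole learning rule is a mixed strategy. Let $\bar a_j$ be the equivalent behavior strategy. The players' lotteries are independent, so $\bar a_j(h)$ is the law of $j$'s next action given $h$ *and given any other player's private information*.

For $\eta\in(0,1]$, choose $\gamma=\gamma(\eta)\le\mu(1-e^{-\eta})$ so small that responses to hypotheses within $\gamma$ of each other agree up to a factor $e^\eta$, action by action.

**Lemma 1.** *Given $\eta$, the following hold on every history for all large $s$.*

*(i) If $U$ is the union of the first $N$ blocks, then $g_j[U]\ge e^{-2\eta Ns}\,\bar a_j[U]$.*

*(ii) For every block $W$ and stationary $w$, $g_j[W]\ge e^{-3\eta s}A_j(w)[W]$.*

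**Proof.** By uniform continuity, a fraction at least $p=p(\eta)>0$ of all types respond within a factor $e^\eta$ of $j$'s true type, whatever the hypothesis.

Along a fixed history, $j$'s first hypothesis has law at most $KF_j$. Each subsequent hypothesis has conditional law at most $2K$ times the corresponding law in the benchmark. Hence $g_j[U]\ge(pe^{-\eta s}/2K)^N\bar a_j[U]$, which gives (i).

Whatever the past, the benchmark redraws with probability at least one half, and its new hypothesis is within $\gamma$ of $w$ with probability at least $f_*(\gamma)/K$. Hence $g_j[W]\ge(pf_*(\gamma)/2K)\,e^{-2\eta s}A_j(w)[W]$, which gives (ii). □

**Lemma 2.** *Suppose that, relative to some filtration, $j$'s actions in block $W$ have conditional laws $p$, and that the strategy $q$ is known when the block starts. Then, except with conditional probability $e^{-\eta s}$,*
$$\frac1s\log\frac{p[W]}{q[W]}\ge\frac14\,\mathrm{av}\|p-q\|^2-2\eta.$$

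**Proof.** Any two distributions satisfy $\sum_x\sqrt{p(x)q(x)}\le1-\|p-q\|^2/8$. It follows that
$$\sqrt{q[W]/p[W]}\;\exp\Big(\frac s8\,\mathrm{av}\|p-q\|^2\Big)$$
has conditional expectation at most one. Apply Markov's inequality. □

Suppose that throughout a block $a_j$ is within a factor $e^\eta$ of the response to a stationary hypothesis. The two lemmas show that, except with conditional probability $e^{-\eta s}$,
$$\frac1s\log Z_{ij}\ge\frac14\,\mathrm{av}\|a_j-b^i_j\|^2-6\eta.\tag{4}$$

Say that $i$ is *near* if $b^i$ is within $\gamma$ of $a^*_{-i}$. Call a block *calm* if everyone is near. In a calm block $a_j[W]\le e^{2\eta s}b^i_j[W]$, while $g_j[W]/a_j[W]$ has conditional mean one. Hence
$$r_i\le2\alpha e^{2\eta s}\quad\text{in every calm block.}\tag{5}$$

## 6. Proof of the main result

**Theorem 1.** *Let $n=2$. Fix the action sets, $\bar\rho$, $\lambda$, $K$, $f_*$ and $\epsilon>0$, and fix $\sigma$-smoothed responses with $\sigma\le\epsilon/2$. Let the players use test (2), with $\tau$ sufficiently small and $s$ sufficiently large given $\tau$. Then for all types, all pools, and all revision rules satisfying bounded density and flexibility, almost surely the following hold at least $1-\epsilon$ of the time:*

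*(1) the strategies are an $\epsilon$-equilibrium of the repeated game;*

*(2) each player's forecast is within $\epsilon$ of his opponent's actual mixed action.*

We may take $m=0$ here, so flexibility is needed only near constant hypotheses.

The proof has two parts. The first makes the observation of Section 3 precise: if rejections are rare, predictions are good. It holds for any number of players.

The second shows that rejections are rare. Foster and Young do this by letting a dissatisfied player behave in a way that refutes everyone else. That is now impossible, because the opponent may hold a hypothesis that adapts to whatever he sees. We use the adaptation instead. When player 1 plays his part of $a^*$, player 2 either fails to track him and is eventually replaced, or tracks him and answers with his own part of $a^*$. The graded rejection probability in (2) handles the cases in between.

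**Lemma 3.** *Suppose that $\langle r_i\rangle=o(1)$ for all $i$ in a set $I$, and that every $j\notin I$ always plays within $\delta$ of $a_j^*$. Then, for $i\in I$ and $j\ne i$,*
$$\langle\|b^i_j-a_j\|\rangle\le\psi(\tau)+2\delta+o(1),$$
*where $\psi$ depends only on the response functions and $\psi(\tau)\to0$ as $\tau\to0$.*

**Proof.** *Step 1. Surviving forecasts are close to $\bar a_j$.* In each block let $V=g_j[W]/\bar a_j[W]$. This variable is bounded and has mean one given the preceding public history. By (A), $\langle\log^+V\rangle\le1$.

Lemma 1(i) holds for arbitrarily small $\eta$, so the running averages of $\log V$ are at least $-o(s)$. Hence $\langle\log^-V\rangle=o(s)$, and the blocks with $V<e^{-\tau s}$ have upper density $o(1)$.

Blocks with $Z_{ij}>ne^{\tau s}$ end in certain rejection, so they too have upper density $o(1)$. So do the exceptional blocks of Lemma 2, applied in $i$'s own filtration with $p=\bar a_j$, $q=b^i_j$ and $\eta=\tau$. In all other blocks,
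$$\frac14\,\mathrm{av}\|\bar a_j-b^i_j\|^2\le2\tau+\frac1s\log\frac{Z_{ij}}V\le4\tau+o(1).$$
Therefore
$$\langle\|b^i_j-\bar a_j\|\rangle\le4\sqrt\tau+o(1)\qquad(i\in I,\ j\ne i).\tag{6}$$

*Step 2. Behavior is close to a function of the public history.* Put $p_j=A_j(\bar a_{-j})$ for $j\in I$, and $p_j=a_j^*$ otherwise. For $j\in I$, inequalities (1), (3) and (6) give
$$\langle\|a_j-p_j\|\rangle\le\zeta+4nCH\mu^{-nH}\sqrt\tau+o(1),$$
where $\zeta$ is arbitrary and determines $H$ and $C$. For $j\notin I$ the left side is at most $\delta$.

*Step 3. That function is close to $\bar a_j$.* Let $\phi$ be the vector of signs of $\bar a_j-p_j$ at the current history. It depends only on the public history. The variable $\phi(\omega^t_j)$ has conditional mean $\phi\cdot\bar a_j$ given the public history, and conditional mean $\phi\cdot a_j$ given everything. Applying (A) in both filtrations shows that the averages of $\phi\cdot(\bar a_j-a_j)$ tend to zero. Thus
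$$\langle\|\bar a_j-p_j\|\rangle=\langle\phi\cdot(a_j-p_j)\rangle\le\langle\|a_j-p_j\|\rangle.$$

By the triangle inequality, $\langle\|b^i_j-a_j\|\rangle\le4\sqrt\tau+2\langle\|a_j-p_j\|\rangle+o(1)$. The lemma follows on choosing first $\zeta$ and then $\tau$ small. □

**Lemma 4.** *If $n=2$, then for every $\tau>0$ both $\langle r_1\rangle$ and $\langle r_2\rangle$ are $o(1)$.*

**Proof.** Take $H$ and $C$ from (1) with $\zeta=\mu\tau/16$. Choose $\eta\le\min\{1,\tau/8\}$ such that
$$8CH\mu^{-2H}\sqrt\eta<\mu\tau/16.$$
Let $N$ be the indicator that player 1 is near. Let $q$ be the conditional probability, at the start of a block, that $Z_2>e^{3\eta s}$.

**Claim 1.** *If $N=1$, then $r_1\le q+o(1)$.*

When $N=1$, $a_1$ is within a factor $e^\eta$ of $a_1^*$, so $\|a_1-a_1^*\|\le2\eta$. We discard events of total conditional probability $o(1)$ and suppose that $Z_2\le e^{3\eta s}$.

By (4), $\mathrm{av}\|a_1-b_1^2\|^2\le36\eta$, so $\mathrm{av}\|b_1^2-a_1^*\|\le8\sqrt\eta$. By (1) and the one-block version of (3), $\mathrm{av}\|a_2-a_2^*\|\le\mu\tau/8$. Now factor
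$$Z_1=\frac{g_2[W]}{a_2[W]}\cdot\frac{a_2[W]}{a_2^*[W]}\cdot\frac{a_2^*[W]}{b_2^1[W]}.$$
The first factor has mean one, so it is at most $e^{\tau s/4}$ outside an event of probability $o(1)$. The second is at most $\exp(s\,\mathrm{av}\|a_2-a_2^*\|/\mu)\le e^{\tau s/8}$. The third is at most $e^{\eta s}\le e^{\tau s/8}$. Hence $Z_1\le e^{\tau s/2}$, and player 1 rejects with probability at most $2e^{-\tau s/2}$. This proves Claim 1.

**Claim 2.** $\langle Nq\rangle=o(1)$.

If player 1 is near and player 2 is not, the next block is calm with probability at least $r_2\lambda f_*(\gamma)(1-\lambda)$. By (5), exits from calm have frequency at most $4\alpha e^{2\eta s}$. Use (B) for these blocks, and (5) for the calm blocks themselves. This gives
$$\langle Nr_2\rangle\le C'\alpha e^{2\eta s},$$
with $C'$ independent of $s$. On the other hand, (2) gives $r_2\ge\alpha e^{3\eta s}q$, since $\alpha e^{3\eta s}\le1$. Thus $\langle Nq\rangle\le C'e^{-\eta s}$, which proves Claim 2.

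The two claims give $\langle Nr_1\rangle=o(1)$, so player 1 ceases to be near with frequency $o(1)$. When he is not near, he becomes near with probability at least $r_1\lambda f_*(\gamma)$. By (B), $\langle(1-N)r_1\rangle=o(1)$ as well. The argument for player 2 is symmetric. □

**Proof of Theorem 1.** Choose $H$ with $\bar\rho^H\le\epsilon/8$. Apply Lemmas 3 and 4 with $I=\{1,2\}$ and $\delta=0$, and then (3). They make $\langle D_H(b^i_j,a_j)\rangle$ as small as we wish when $\tau$ is small and $s$ is large. Hence, at least $1-\epsilon$ of the time, the next $H$ periods lie in one block and
$$\sum_{j\ne i}D_H(b^i_j,a_j)\le\epsilon/8\quad\text{for all }i\in I.\tag{7}$$
This gives statement (2).

At such a time, nobody's hypothesis changes for $H$ periods, whatever is played. So any strategy of $i$ earns against the opponent's actual continuation within $\epsilon/8+\bar\rho^H\le\epsilon/4$ of what it earns against $b^i$. The same bound compares $i$'s actual payoff with the payoff of $A_i(b^i)$ against $b^i$. A deviation therefore gains at most $\sigma+\epsilon/2\le\epsilon$. □

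The subgame perfection result of Foster and Young also extends.

**Corollary 1.** *In the setting of Theorem 1, fix the two types and let $\sigma$ be sufficiently small given them and $\epsilon$. For suitable $\tau$ and $s$, almost surely the following holds at least $1-\epsilon$ of the time. Behavior after all continuations of length at most $1/\epsilon$ is within $\epsilon$ of some subgame perfect equilibrium.*

**Proof.** There is $\epsilon'\in(0,\epsilon]$ such that this closeness holds for every profile that is an $\epsilon'$-equilibrium after all histories of length at most $1/\epsilon'$. Otherwise, a limit point of counterexamples would be subgame perfect and yet stay away from the subgame perfect profiles. Repeat the preceding proof with $\epsilon'$ in place of $\epsilon$, and with $H$ increased by $\lceil1/\epsilon'\rceil$. □

## 7. Many players with bounded memory

Dated hypotheses include all deterministic sequences, so they are still neither learnable nor testable. But they cannot adapt, and this restores the search argument of Foster and Young.

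**Theorem 2.** *Fix $n$, $m$, the action sets, $\bar\rho$, $\lambda$, $K$, $f_*$ and $\epsilon>0$. Let the players use logit responses with $\sigma\le\epsilon/2$ and test (2), with $\tau$ sufficiently small and $s$ sufficiently large given $\tau$. Then for all types, all pools of dated hypotheses, and all revision rules satisfying bounded density and flexibility, almost surely the following hold at least $1-\epsilon$ of the time:*

*(1) the strategies are an $\epsilon$-equilibrium;*

*(2) each player forecasts every opponent to within $\epsilon$, unless he has a single strategy that is an $\epsilon$-best reply to all dated hypotheses.*

**Proof.** Let $d_i$ be the diameter of the set of mixed actions that $i$ ever plays in response to dated hypotheses. Let $d_i'$ be the largest distance between his responses to two stationary hypotheses in the same context. Both are continuous in his type.

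We first check that $d_i'=0$ implies $d_i=0$. Assume $|X_i|\ge2$, the other case being trivial. If the logit response is the same for all constant hypotheses, then $u_i(x)=v(x_i)+v'(x_{-i})$ for some functions $v,v'$. Suppose that $m\ge1$, $\rho_i>0$ and $v'$ is not constant. Then a stationary hypothesis that rewards one action of $i$ in the following period changes his response, so $d_i'>0$. In the remaining cases the differences between values of $Q$ are the same for all dated hypotheses, so $d_i=0$.

By compactness, for each $\delta>0$ there is $\delta'>0$ such that $d_i\ge\delta$ implies $d_i'\ge\delta'$. Let $I=\{i:d_i\ge\delta\}$, and put $\eta=\tau/8$.

**Claim.** *If $\tau$ is small enough given $\delta$, then $\langle r_i\rangle=o(1)$ for $i\in I$.*

By connectedness, there are a context $c$ and stationary hypotheses $w^0,\dots,w^n$ whose responses at $c$ are pairwise at least $\delta'/n$ apart.

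Suppose $i$ switches at the end of a block, and condition on what the others hold next. Assign one of the following $n-1$ blocks to each opponent. Averaged over his block, an opponent's forecast of $i$ at $c$ is at distance less than $\delta'/2n$ from at most one of the $n+1$ responses. The same is true of $a_i^*$. Choose a $w$ among $w^0,\dots,w^n$ that is excluded by none of these $n$ conditions. By uniform continuity, $w$ differs from $a^*_{-i}$ in some context by at least a constant $\delta''>0$ that depends only on $\delta'$ and the response functions.

Consider the following sequence of events.

- Player $i$ draws a hypothesis within $\gamma$ of $w$.
- At the end of his assigned block, each opponent rejects and becomes near.
- One block later, $i$ rejects and becomes near.
- Nobody switches at any other time in this interval.

In each of these $n$ blocks, the designated player misforecasts an opponent who is within a factor $e^\eta$ of a stationary response. For small $\eta$, his average error in some context is at least $\min\{\delta'/4n,\delta''/2\}$. After the first $m$ periods of a block, each context has probability at least $\mu^{nm}$. So for large $s$ his mean squared error has expectation at least some $c_1>0$, independent of $\tau$ and $s$.

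Squared errors are at most 4. The mean squared error is therefore at least $c_1/2$ with probability at least $c_1/8$. If $\tau<c_1/24$, inequality (4) shows that he rejects with probability at least $c_1/8-o(1)$.

The whole sequence thus has probability bounded below independently of $s$. It ends with an entry into calm, because $\delta''>2\gamma$ for small $\eta$. By (5), exits from calm have frequency $o(1)$. The claim follows from (B).

Choose $H$ with $\bar\rho^H\le\epsilon/8$, then $\delta$ small, then $\tau$ small. Lemma 3 and (3) give (7) at least $1-\epsilon$ of the time. The players in $I$ are then handled as in Theorem 1.

Responses to dated hypotheses are dated. So a player $i\notin I$ is always within $\delta$ of $A_i(a_{-i})$, and a deviation gains him at most $\sigma+H\delta+2\bar\rho^H\le\epsilon$ at these times. For the same reason, $a_i^*$ is an $\epsilon$-best reply to every dated hypothesis. □

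## 8. Two counterexamples

In this section players are myopic and use the logit response. They draw directly from their pools, so $K=1$. The parameters $m$ and $\lambda$ are arbitrary but fixed.

A *test* is now any rule that, at the end of each block, determines a rejection probability from the history and from the forecasts that the current hypothesis makes along it. It is *powerful at margin* $\tau_0$ if it rejects a stationary hypothesis with probability at least $3/4$ whenever both of the following hold:

- throughout the block, some opponent plays his response to a stationary hypothesis;
- in some context, that response differs from the forecast by at least $\tau_0$.

This is a weak form of the power that Foster and Young require. Test (2) has it for small $\tau$ and large $s$. This follows from (4), since by (A) each context occurs with frequency at least $\mu^{nm}/2$ with probability $1-o(1)$.

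Both examples use a pair of players $i,j$ with the following properties. Their payoffs depend only on their own two actions. Each has two actions that are strict best replies to suitable beliefs. Each draws one *favorite* hypothesis with probability $1-\nu\ge1/2$, and otherwise a uniformly distributed stationary hypothesis. Such pools are flexible. Let $T$ be the indicator that both hold their favorites.

**Lemma 5.** *There are $\tau_0>0$ and $C$, depending only on the pair's payoffs and $\lambda$, with the following property. For all small $\kappa$, and all tests that are fair at level $\alpha$ and powerful at margin $\tau_0$,*
$$\langle1-T\rangle\le\frac{C\nu}{\alpha}\,\langle T(r_i+r_j)\rangle.$$

**Proof.** Fix a context. For small $\kappa$, player $i$ has two fixed open sets of forecasts on which his response is within $1/4$ of two different pure actions. Suppose $j$ holds a stationary hypothesis. Its forecast of $i$ is at distance at least 1 from one of these two actions. For small $\tau_0$, most forecasts in the corresponding open set are also at least $\tau_0$ away from $j$'s response. So a uniform stationary draw by $i$ makes *both* players wrong by $\tau_0$, with probability at least some $c_0>0$. The same holds with the roles exchanged.

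Start from any state with $T=0$. If neither player holds his favorite, wait for the first switch by one of them. With probability at least $1/2$ it produces a favorite.

If only $i$ holds his favorite, wait until either $j$ switches or $i$ switches to a stationary hypothesis. If $j$ switches, then $T=1$ next with probability at least $1/4$. Otherwise $i$'s new hypothesis is uniform, and with probability at least $c_0$ both players are wrong. In that case both reject in the next block with probability at least $1/2$, and both then switch to their favorites with probability at least $\lambda^2/4$.

By fairness, each wait has mean at most $1/(\alpha\lambda)$. By Markov's inequality there are constants $c,C'>0$ such that $T=1$ is reached within $C'/\alpha$ blocks with probability at least $c$. An exit from $T=1$ has conditional probability at most $\nu(r_i+r_j)$. Apply (B). □

### 8.1. Three players

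Let $X_i=\{0,1,2\}$. Players 2 and 3 each receive 1 if they match each other. Player 1 receives 1 if he matches player 2. All other payoffs are zero.

**Theorem 3.** *For this game there is $\tau_0>0$ with the following property. Given $\epsilon>0$ and a sufficiently small $\kappa$, there are a flexibility bound $f_*$ and, for every $s$, flexible pools such that the following holds. At any level $\alpha$, and for any fair tests that are powerful at margin $\tau_0$, almost surely player 1 can gain at least $1-\epsilon$ by deviating, at least $1-\epsilon$ of the time. The tests may be designed with full knowledge of the game and the pools.*

**Proof.** Take $\tau_0\le1/2$ from Lemma 5, applied to players 2 and 3. For small $\kappa$, Brouwer's theorem gives mixed actions $q^1$ and $q^2$, close to the pure actions 1 and 2, each of which is the logit response of these players to itself.

Let $w^1,w^2,\dots$ be dense among player 1's stationary hypotheses, where $w^1$ says that both opponents always play 0. Put
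$$F_1(w^1)=1-\nu,\qquad F_1(w^l)=12\nu\,4^{-l}\quad(l\ge2).$$
This pool is flexible, and $\sum_l2^lF_1(w^l)\le4$.

The favorite of each of players 2 and 3 makes two assertions.

- His partner plays $q^1$ in odd blocks and $q^2$ in even blocks.
- At the start of each block, player 1 draws an index $l\ge1$ with probability $2^{-l}$ and plays $A_1(w^l)$ throughout the block.

When $T=1$, the first assertion is exactly right. If player 1 holds $w^l$, the true law of the block is then at most $2^l$ times its law under either favorite. By fairness,
$$r_2+r_3\le2^{l+2}\alpha.\tag{8}$$

In any context, a stationary forecast is at least $1/2$ away from $q^1$ or from $q^2$. Also, all hypotheses survive a block with probability at least $(1-\lambda)^3$. So whenever $T=1$, player 1 switches within two blocks with probability at least $\frac34\lambda(1-\lambda)^3$.

Each switch away from a member of a set $S$ of hypotheses is preceded by a draw from $S$, and such draws have frequency at most $F_1(S)$. By (B),
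$$\langle T\,\mathbf 1\{b^1\in S\}\rangle\le C_1F_1(S),\tag{9}$$
where $C_1$ depends only on $\lambda$.

Use (8) and (9) for each $l\le L$. For the remaining indices, use $r_2+r_3\le2$ and (9) with $S=\{w^l:l>L\}$. Letting $L\to\infty$ gives
$$\langle T(r_2+r_3)\rangle\le16C_1\alpha.$$
Lemma 5 now yields $\langle1-T\rangle\le16CC_1\nu$. By (9), the blocks with $T=1$ and $b^1\ne w^1$ have upper density at most $C_1\nu$. Choose $\nu$ so that these two bounds sum to at most $\epsilon$. This choice does not depend on $s$, $\alpha$ or the tests.

In all other blocks, player 1 almost always plays 0, while player 2 almost always plays one particular action different from 0. For small $\kappa$, matching that action gains at least $1-\epsilon$. □

The obstacle here is that two of the hypotheses are too good. They anticipate player 1's search, so nothing he does can dislodge them, and they sustain a pattern that his pool cannot describe. They need only the date and a memory of one block. Theorem 1 shows that a single opponent can never trap a player in this way.

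### 8.2. Unknown pools

A correlated equilibrium $\pi$ is *strict* if each recommended action is the unique best reply to the conditional distribution of the opponent's recommendation.

**Theorem 4.** *Let $\pi$ be a strict correlated equilibrium of a two-person game, and suppose it is not a point mass. There is $\tau_0>0$ with the following property. Given $\epsilon>0$ and a sufficiently small $\kappa$, there is a flexibility bound $f_*$ such that the following holds. For every $s$ and $\alpha$, and all fair tests that are powerful at margin $\tau_0$, there are flexible pools of dated hypotheses under which, almost surely, every limit point of the empirical distribution of play is within $\epsilon$ of $\pi$.*

**Proof.** As in Foster and Vohra (1997), we build the recommendations into the forecasts. Strictness implies that each player has at least two recommended actions, so Lemma 5 applies.

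Write $R_j(\beta)$ for $j$'s logit response to the forecast $\beta$. For small $\kappa$, apply Brouwer's theorem on small neighborhoods of the conditional distributions $\pi(\cdot|y_i)$. It gives forecasts $\beta_i(y_i)$ such that
$$\beta_i(y_i)=\sum_{y_j}\pi(y_j|y_i)\,R_j(\beta_j(y_j)),\tag{10}$$
and such that $R_i(\beta_i(y_i))$ puts probability at least $1-\epsilon/8$ on $y_i$.

Draw $y^1,y^2,\dots$ independently from $\pi$. Let $i$'s favorite forecast $\beta_i(y_i^t)$ at date $t$. For the moment regard these draws as part of the process, revealed block by block. They are independent of the past, because tests do not use future forecasts.

Suppose $T=1$, and condition on $i$'s own recommendations in the current block. By (10), the opponent's actions have exactly the law that $i$'s favorite asserts. Thus $r_i\le2\alpha$ in this filtration. The return-time bound in the proof of Lemma 5 holds for every sequence $(y^t)$, and hence in this filtration too. Therefore $\langle1-T\rangle\le4C\nu$.

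Choose $\nu$ with $4C\nu\le\epsilon/4$. Then $\omega^t\ne y^t$ with upper frequency at most $\epsilon/2$. The empirical distribution of the $y^t$ converges to $\pi$, so the conclusion holds almost surely under the joint law. By Fubini's theorem it holds almost surely for some fixed sequence $(y^t)$, which determines the pools. □

For an example, take the game of Moulin and Vial (1978). Actions are integers modulo 3. Equal actions pay zero. Otherwise the player whose action is one above his opponent's receives 1, and the opponent receives $1/2$. The uniform distribution on unequal pairs is a strict correlated equilibrium, and at each of these pairs one player can gain $1/2$ by deviating.

In this game, one extra hypothesis per player keeps fixed tests of this kind far from Nash equilibrium most of the time. By Theorem 1, equilibrium is restored once each player's test takes account of what his opponent might be thinking.

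## References

Foster, D.P., Hart, S., 2018. Smooth calibration, leaky forecasts, finite recall, and Nash dynamics. Games Econ. Behav. 109, 271–293.

Foster, D.P., Vohra, R.V., 1997. Calibrated learning and correlated equilibrium. Games Econ. Behav. 21, 40–55.

Foster, D.P., Young, H.P., 2001. On the impossibility of predicting the behavior of rational agents. Proc. Nat. Acad. Sci. USA 98, 12848–12853.

Foster, D.P., Young, H.P., 2003. Learning, hypothesis testing, and Nash equilibrium. Games Econ. Behav. 45, 73–96.

Herbster, M., Warmuth, M.K., 1998. Tracking the best expert. Mach. Learn. 32, 151–178.

Jindani, S., 2022. Learning efficient equilibria in repeated games. J. Econ. Theory 205, 105551.

Jordan, J.S., 1991. Bayesian learning in normal form games. Games Econ. Behav. 3, 60–81.

Kakade, S.M., Foster, D.P., 2008. Deterministic calibration and Nash equilibrium. J. Comput. System Sci. 74, 115–130.

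Kalai, E., Lehrer, E., 1993. Rational learning leads to Nash equilibrium. Econometrica 61, 1019–1045.

Moulin, H., Vial, J.-P., 1978. Strategically zero-sum games: the class of games whose completely mixed equilibria cannot be improved upon. Int. J. Game Theory 7, 201–221.

Nachbar, J.H., 1997. Prediction, optimization, and learning in repeated games. Econometrica 65, 275–309.

Nachbar, J.H., 2005. Beliefs in repeated games. Econometrica 73, 459–480.

Noguchi, Y., 2015. Bayesian learning, smooth approximate optimal behavior, and convergence to ε-Nash equilibrium. Econometrica 83, 353–373.

Norman, T.W.L., 2022. The possibility of Bayesian learning in repeated games. Games Econ. Behav. 136, 142–152.

Nyarko, Y., 1998. Bayesian learning and convergence to Nash equilibria without common priors. Econ. Theory 11, 643–655.

Ramdas, A., Manole, T., 2023. Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. arXiv:2304.02611.

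Wang, H., Wu, M., 2026. How learning selects equilibria and when it leads to collusion. arXiv:2610.36306.

Yang, R., Wu, M., 2025. Learning with episodic hypothesis testing in general games: a framework for equilibrium selection. arXiv:2507.23149.
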